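\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\home}{\operatorname{home}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1.}}

\title{A Strong General Lower Bound Theorem and Almost Tight Bounds\\ for Subgraph Enumeration in the $k$-Machine Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of communication rounds that $k$ machines need to process a randomly partitioned graph with $n$ vertices, $m$ edges and maximum degree $\Delta$. Pandurangan, Robinson and Scquizzato proved a General Lower Bound Theorem for this model. It requires a vanishing error probability, and its application to triangle enumeration is tight for dense graphs.

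We prove a strong form of that theorem, whose premise needs to hold only with exponentially small probability and which also covers entangled quantum machines. We then combine it with high-dimensional expanders to obtain almost tight bounds on sparse graphs. For polylogarithmic bandwidth and $k$ larger than a constant, we show the following.
\begin{itemize}
\item \emph{Subgraph enumeration:} Let $H$ be a fixed graph on $p\ge3$ vertices, none isolated, with fractional matching number $\tau$, and let $\rho=p-\tau$. Unless $H$ is a star, enumerating its copies takes
\[
\tilde\Theta\left(\frac{m}{k^{1+1/\tau}}+\frac{(m^{\tau}\Delta^{\rho-\tau})^{1/\rho}}{k^{1+1/\rho}}\right)
\]
rounds, provided that $\Delta\ge\min\{\sqrt m,k^C\}$ for a constant $C=C(H)$. For induced copies, stars included, the same holds with first term $m/k^{1+2/p}$. With no degree restriction, this determines the complexity for all $n$ and $m$.
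\item \emph{Triangle enumeration:} For infinitely many $n$, the bound $\tilde\Omega(m/k^{5/3})$ holds already on graphs of maximum degree $O(k^{4/3})$. On these instances it is larger than the earlier output-size bound by a factor $\tilde\Omega(n^{1/3})$.
\end{itemize}
\end{abstract}

\section{Introduction}

When a graph is spread over many machines, the time needed to process it is often governed by communication. Unconditional lower bounds on this time are scarce. One of the few general tools is the \emph{General Lower Bound Theorem} of Pandurangan, Robinson and Scquizzato~\cite{PRS}. It says that if the output of some machine reveals $\IC$ new bits about a random variable $Z$, then $k$ machines with links of bandwidth $B$ need $\Omega(\IC/(Bk))$ rounds. It gives almost tight bounds for PageRank and for triangle enumeration.

The theorem and its use in~\cite{PRS} have two limitations. First, the error probability must be $o(\IC/\mathbb H[Z])$, where $\mathbb H$ denotes entropy, and the information gain must occur on almost all inputs. Second, the bound for enumeration comes from the size of the output. For $t$ triangles it is $\tilde\Omega((t/k)^{2/3}/k)$, which reaches $\tilde\Omega(m/k^{5/3})$ only when $t$ is about $m^{3/2}$. It therefore says little about large graphs of small degree.

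We remove the first limitation by strengthening the theorem. We address the second with hard instances in which the output is small but no small set of edges accounts for much of it. Together with a matching algorithm, this determines the complexity of enumerating fixed subgraphs over a wide range of degrees.

\subsection{The Model}

We use the $k$-machine model~\cite{KNPR}. Machines $M_1,\dots,M_k$, with $2\le k\le n$, work in synchronous rounds. In a round, each machine may send up to $B\ge1$ bits to each other machine. Local computation is free. The input graph has vertex set $[n]$ and is distributed by the \emph{random vertex partition}: each vertex $x$ is given to an independent uniformly random machine $\home(x)$, which learns the edges incident to $x$. Any machine may output any part of the solution. Success probabilities are over the partition and the random choices of the algorithm. The \emph{congested clique} is the variant with $k=n$ and one vertex per machine.

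Our lower bounds hold even if the machines know the whole partition and share random bits. They also hold for \emph{quantum} algorithms, whose links carry $B$ qubits and whose machines share an arbitrary entangled state that is independent of the input. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors and additive terms polylogarithmic in $n$, and assume polylogarithmic $B$. Logarithms are in base two.

\subsection{Our Results}\label{sec:results}

\noindent{\bf 1. A Strong General Lower Bound Theorem.}
Suppose that, with probability $\theta$, the output of some machine makes the true value of $Z$ at least $2^{\IC}$ times more likely than it was initially. Theorem~\ref{thm:general} shows that the number of rounds is at least
\[
\frac{\IC-\log k-\log(1/\theta)}{4Bk}.
\]
There is no condition on the error probability or on $\mathbb H[Z]$, and the theorem of~\cite{PRS} is a special case. As a first application, the $\Omega(n/(Bk^2))$ bound for PageRank holds for all $2\le k\le\sqrt n$ and success probability as low as $2^{-\Omega(n/k)}$ (Theorem~\ref{thm:pr}). In~\cite{PRS} it needs $k=\Omega(\log^2n)$ and success probability $1-o(1/k)$.

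\medskip\noindent{\bf 2. Subgraph Enumeration.}
Fix a graph $H$ on $p\ge3$ vertices, none isolated. Let $\tau$ be its fractional matching number and $\rho=p-\tau$ its fractional edge cover number. The \emph{plain} problem asks for all copies of $H$, and the \emph{induced} problem asks for all induced copies. In the plain problem we always assume that $H$ is not a star, since stars can be listed with no communication. Put $\sigma=\tau$ in the plain problem and $\sigma=p/2$ in the induced problem.

Let $\cG(n,m,\Delta)$ be the class of graphs on $[n]$ with at most $m$ edges and maximum degree at most $\Delta$. We assume without loss of generality that $1\le\Delta\le\min\{n,m\}$ and $m\le n\Delta$. Define
\begin{equation}\label{eq:L}
L_1=\frac{m}{k^{1/\sigma}},\qquad
L_2=\left(\frac{m^\tau\Delta^{\rho-\tau}}{k}\right)^{1/\rho},\qquad
L=\max\{L_1,L_2\}.
\end{equation}
We give an $\tilde O(L/k)$-round algorithm for all parameter values (Theorem~\ref{thm:ub}). We prove an $\tilde\Omega(L/k)$ lower bound whenever $k\ge C$ and $\Delta\ge\min\{\sqrt m,k^C\}$, where $C$ depends only on $H$ (Theorem~\ref{thm:lb}). Under these two conditions we obtain, for example:
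\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Pattern & Round complexity\\\hline
clique or cycle on $p$ vertices & $\tilde\Theta(m/k^{1+2/p})$\\
open triad (induced path on three vertices) & $\tilde\Theta(m/k^{5/3}+\sqrt{m\Delta}/k^{3/2})$\\
$K_{2,3}$ & $\tilde\Theta(m/k^{3/2}+(m^2\Delta)^{1/3}/k^{4/3})$\\
induced $K_{2,3}$ & $\tilde\Theta(m/k^{7/5}+(m^2\Delta)^{1/3}/k^{4/3})$
\end{tabular}
\end{center}
The unrestricted case $\Delta=\min\{n,m\}$ always meets the degree condition. For instance, when $m=n$, triangles take $\tilde\Theta(n/k^{5/3})$ rounds and open triads take $\tilde\Theta(n/k^{3/2})$ rounds. The upper bound of~\cite{PRS} is $\tilde O(n/k^{4/3})$ for both.

\medskip\noindent{\bf 3. Triangles in Graphs of Bounded Degree.}
For all $k,\Delta\ge14$ and infinitely many $n$, triangle enumeration on graphs of maximum degree at most $\Delta$ needs
$\Omega\big(\frac{n\Delta}{Bk^2}\min\{\Delta^{1/4},k^{1/3}\}\big)$
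rounds (Theorem~\ref{thm:tri}). This is almost tight for $\Delta\ge k^{4/3}$. At $\Delta=\Theta(k^{4/3})$ our instances have $O(nk^2)$ triangles, so the output-size bound is at most of order $n^{2/3}/k^{1/3}$, while ours is $\tilde\Omega(n/k^{1/3})$.

\subsection{Overview of Techniques}

\noindent{\bf Lower Bounds.}
We view the output of a machine as a bet on the input that is fair given the machine's initial knowledge. Each received bit or qubit raises the expected payoff by at most a constant factor. The proof is short and follows the pattern of strong converses in information theory; for the two-party quantum analogue see Nayak and Salzman~\cite{NS}.

Most of the work is in the hard instances. In a complete $p$-partite graph with equal parts, a $\delta$ fraction of the edges supports only an $O(\delta^\tau)$ fraction of the copies of $H$ that have their $v$-th vertex in the $v$-th part. This is Finner's inequality~\cite{Finner}. We prove an approximate version for high-dimensional expanders, whose degree depends on the accuracy and not on $n$. We then symmetrize the expander and merge its vertices so that it fits the prescribed $n$, $m$ and $\Delta$. This gives $L_1$. The term $L_2$ comes from an unbalanced blow-up of $H$, as in the extremal constructions of~\cite{Alon,JOR}. There a single machine may start with a constant fraction of all edges, so the copies that contain one of its own vertices need a separate bound.

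\medskip\noindent{\bf Upper Bounds.}
The algorithm combines hypercube hashing~\cite{AU,BKS}, the heavy/light decomposition of Ketsman, Suciu and Tao~\cite{KST}, and the edge proxies of~\cite{PRS}. What we add is a choice of the numbers of hash buckets, in terms of the degrees of the heavy vertices, that meets~\eqref{eq:L} and also allows non-edges to be checked.

\subsection{Related Work}

In the congested clique, Dolev, Lenzen and Peled~\cite{DLP} list any $p$-vertex subgraph in $O(n^{1-2/p})$ rounds, and Censor-Hillel et al.~\cite{CFGLLO} do so in $O(1+m/n^{1+2/p})$ rounds. Almost matching lower bounds are known for triangles~\cite{PRS,IL} and larger cliques~\cite{FGKO}, and the triangle bound is stated for quantum algorithms in~\cite{ILM}. These bounds extend to $m$-edge graphs by planting a dense graph on $\Theta(\sqrt m)$ vertices~\cite{CLL}, which needs degree $\Omega(\sqrt m)$. Enumeration in hypergraphs is studied in~\cite{ARS}.

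The closest results for general $H$ are in the massively parallel computation model, where the cost is the load received by a machine. In terms of $m$ alone, the optimal load is $\tilde\Theta(m/k^{1/\rho})$ when $k^3\le m$~\cite{KBS,KST}. This agrees with the case $\Delta=m$ of~\eqref{eq:L}, and it already gives the load of our plain algorithm when $\tau=\rho$. For inputs without high degrees, Beame, Koutris and Suciu~\cite{BKS} showed that $m/k^{1/\tau}$ is the optimal load of \emph{one-round} algorithms. Our bound $L_1$ shows that, once the degree is a large enough polynomial in $k$, further rounds do not reduce this load. Multi-round lower bounds of this form are known for particular joins of higher arity, for algorithms that only move tuples; see~\cite{Hu,FFK}. Joglekar and R\'e~\cite{JR} give join algorithms that exploit degree information.

We are not aware of an earlier use of high-dimensional expanders in lower bounds for distributed enumeration. That they behave like product spaces is a familiar theme~\cite{DD,GLL,DH}, and we use the formalism of Gur, Lifshitz and Liu~\cite{GLL}.

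\subsection{Preliminaries}

\paragraph{Patterns}
Let $V(H)=[p]$. Constants may depend on $H$. Let $Q$ be the set of \emph{constrained pairs}: $Q=E(H)$ in the plain problem and $Q=\binom{[p]}2$ in the induced problem. An \emph{embedding} is a tuple $x=(x_1,\dots,x_p)$ of distinct vertices such that, for each $uv\in Q$, the pair $x_ux_v$ is an edge exactly when $uv\in E(H)$. A run is correct if the union of the output lists is the set of all embeddings. Listing copies is equivalent, since a copy determines its embeddings. For $S\subseteq[p]$ we write $x_S$ for the projection of a tuple and $A_S$ for the projection of a set of tuples.

A \emph{fractional matching} (respectively, \emph{edge cover}) gives nonnegative weights to edges, with total at most (respectively, at least) one at each vertex. A \emph{fractional vertex cover} is a vector $y\in[0,1]^p$ with $y_u+y_v\ge1$ on every edge. The maximum weight of a fractional matching and the minimum weight of a fractional vertex cover both equal $\tau$, and the latter is attained in $\{0,\frac12,1\}^p$. The minimum weight of a fractional edge cover is $\rho=p-\tau\ge\tau$; see~\cite{SU}. Note that $\sigma$ is the fractional matching number of $([p],Q)$, and that $\sigma\ge\tau\ge1$. If $H$ is not a star, it contains a triangle or two disjoint edges, so $\tau>1$. Hence $\sigma>1$ in both problems.

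\paragraph{Two standard bounds}
If $w$ is a fractional edge cover and $A$ is a finite set of $p$-tuples, then~\cite{AGM}
\begin{equation}\label{eq:agm}
|A|\le\prod_e|A_e|^{w_e}.
\end{equation}
If $Y$ is a sum of $t$-wise independent variables with values in $[0,b]$, then expanding the $t$-th power gives $\E Y^t\le(\E Y+tb)^t$. Taking $t=\Theta(\log n)$, we get
\begin{equation}\label{eq:tail}
Y=O(\E Y+b\log n)
\end{equation}
with high probability (w.h.p.), that is, with probability $1-n^{-c}$ for any desired constant $c$.

\section{Lower Bounds}

\subsection{A Strong General Lower Bound Theorem}

Let $I$ be a random variable of finite range that consists of the input, its partition and the public random string. Let $P_i$ be a function of $I$ that includes all that $M_i$ initially knows about $I$, and let $\Out_i$ be the output of $M_i$. A \emph{score} for $M_i$ is a function $\phi_i(o,I)\ge0$ such that
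\[
\E[\phi_i(o,I)\mid P_i]\le1\qquad\text{for every fixed output }o.
\]

\begin{theorem}[Strong General Lower Bound Theorem]\label{thm:general}
For every $T$-round classical or quantum algorithm, all scores $\phi_1,\dots,\phi_k$, and every $\IC\ge0$,
\begin{equation}\label{eq:general}
\Pr\big[\exists i:\ \phi_i(\Out_i,I)\ge2^{\IC}\big]\le k\,2^{4BkT-\IC}.
\end{equation}
In particular, let $Z$ be a function of $I$. Suppose that, with probability $\theta>0$, some machine $M_i$ satisfies
\begin{equation}\label{eq:premise}
\Pr[Z=z\mid\Out_i,P_i]\ge2^{\IC}\Pr[Z=z\mid P_i]
\end{equation}
at the true value $z$ of $Z$. Then $T\ge(\IC-\log k-\log(1/\theta))/(4Bk)$.
\end{theorem}

\paragraph{Intuition}
A typical score is $2^j$ if the output correctly states $j$ fair bits that $M_i$ could not see, and zero if it states one wrongly. The theorem says that a machine is exponentially unlikely to be right about many more bits than its links can carry.

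\paragraph{Comparison with the original theorem}
Dividing the second premise of~\cite[Theorem~1]{PRS} by the first gives~\eqref{eq:premise}, with $\IC-o(\IC)$ in place of $\IC$, on a set of probability $1-o(1)$. Theorem~\ref{thm:general} yields the same conclusion $T=\Omega(\IC/(Bk))$ even if that set has probability only $2^{-\IC/2}$. This is immediate if $\IC\ge4\log k$. Otherwise it suffices that $T\ge1$, which holds because without communication the two probabilities in~\eqref{eq:premise} are equal.

\subsection{Proof of the Strong General Lower Bound Theorem}

Put $D=2^{(B+1)(k-1)}$, so that $D^{2T}\le2^{4BkT}$.

\begin{lemma}\label{lem:dom}
For each $i$ there is a distribution $\nu_i(\cdot\mid P_i)$ on outputs, depending only on $P_i$, such that $\Pr[\Out_i=o\mid I]\le D^{2T}\nu_i(o\mid P_i)$ for all $o$.
\end{lemma}

\begin{proof}
A classical machine can receive at most $D^T$ different transcripts, counting silence and short messages. Its output is determined by $P_i$, its private coins and its transcript. Let $\nu_i$ be its output distribution on a uniformly guessed transcript. For every value of $I$ and of all the coins, the guess is right with probability at least $D^{-T}$. The claim follows.

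For a quantum algorithm, let $\xi_t(I)$ be the reduced state of $M_i$ after round $t$. We show by induction that $\xi_t(I)\preceq D^{2t}\zeta_t(P_i)$, for a state $\zeta_t$ that depends only on $P_i$. This is clear for $t=0$. In a round, $M_i$ applies a channel that depends only on $P_i$ and gives away its outgoing registers. Both steps preserve the order $\preceq$, and the operations of other machines do not change its reduced state.

It then appends to its register $A$ an incoming register $W$, which we may take to have dimension $D$. Every joint state satisfies
\[
\xi_{AW}\preceq D^2\,\xi_A\otimes(\mathrm{Id}_W/D).
\]
Indeed, $\xi_A\otimes(\mathrm{Id}_W/D)$ is the average of the conjugates of $\xi_{AW}$ by the $D^2$ generalized Pauli operators on $W$, and one of these conjugates is $\xi_{AW}$. This completes the induction. Applying the final measurement to $\zeta_T$ gives $\nu_i$.
\end{proof}

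By the lemma and the definition of a score,
\[
\E\,\phi_i(\Out_i,I)\le D^{2T}\,\E\sum_o\nu_i(o\mid P_i)\,\E[\phi_i(o,I)\mid P_i]\le2^{4BkT}.
\]
Markov's inequality and a union bound give~\eqref{eq:general}. For the second statement, take
\[
\phi_i(o,I)=\frac{\Pr[Z=z\mid\Out_i=o,P_i]}{\Pr[Z=z\mid P_i]}\qquad\text{at }z=Z(I),
\]
with value zero if $o$ is impossible given $P_i$. Its conditional expectation is at most $\sum_z\Pr[Z=z\mid\Out_i=o,P_i]=1$, so it is a score. Thus $\theta\le k2^{4BkT-\IC}$, which proves Theorem~\ref{thm:general}.

\subsection{A Lower Bound for PageRank Computation}

\begin{theorem}\label{thm:pr}
For every fixed reset probability in $(0,1)$ there are $c,\delta>0$ such that the following holds for all $k\ge2$. Any algorithm with at most $cn/(Bk^2)$ rounds, on some $n$-vertex directed graph, approximates all PageRank values within a factor $1\pm\delta$ with probability at most $2k\,2^{-cn/k}$.
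\end{theorem}

As in~\cite{PRS}, we make PageRank values reveal hidden bits. Here each hidden bit is the parity of two input bits, which is what allows $k$ to be small.

\begin{proof}
We may assume that $n$ is large. Take $\lfloor(n-2)/9\rfloor$ gadgets. Each has a source and four layers $0,1,2,3$ of two vertices. The source points to the first vertex of layer $0$, and each of the layers $0,1,2$ points to the next by a perfect matching. The middle matching is straight. The first and last are straight or crossed according to fair bits $b$ and $b'$. Two further vertices $w,w'$ point to each other, and every vertex still without an outgoing arc points to $w$.

If the reset probability is $1-a$, the first vertex of layer $3$ has PageRank
\[
\frac{1-a}{n}\left(1+a+a^2+a^3+a^4\cdot\mathbf 1[b=b']\right).
\]
For small $\delta$, an approximation of this value determines $b\oplus b'$.

Call a gadget \emph{split} if no machine hosts both a vertex of layers $0,1$ and a vertex of layers $2,3$. Dividing the machines into two almost equal groups shows that this has probability at least $3^{-8}$, independently for each gadget. So $\Omega(n)$ gadgets are split, except with probability $2^{-\Omega(n)}$. Given the partition and the input of any one machine, the parities of the split gadgets are independent fair bits.

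Give an output the score $2^j$ if it determines $j$ of these parities, all correctly, and zero otherwise. In a correct run with $\Omega(n)$ split gadgets, some machine has $j=\Omega(n/k)$. By~\eqref{eq:general}, the success probability is at most $2^{-\Omega(n)}+k2^{4BkT-\Omega(n/k)}$.
\end{proof}

\subsection{A Lower Bound for Subgraph Enumeration}

\begin{theorem}\label{thm:lb}
Let $H$ have $p\ge3$ vertices, none isolated, and in the plain problem let $H$ not be a star. There are $c,C>0$, depending only on $H$, such that the following holds whenever $k\ge C$ and $\Delta\ge\min\{\sqrt m,k^C\}$. Every classical or quantum enumeration algorithm with at most $cL/(Bk)$ rounds has, on some graph in $\cG(n,m,\Delta)$, success probability at most
\[
p^2/k+3k\,2^{-cL}.
\]
In particular, if also $L\ge k$, then success probability $2/3$ requires $\Omega(L/(Bk))$ rounds.
\end{theorem}

We first reduce the theorem to finding a set of potential embeddings that cannot be covered by $k$ small sets of pairs. We then give three constructions: a dense and a sparse one for $L_1$, and an unbalanced one for $L_2$. Throughout, put
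\[
K=2^{\binom p2},\qquad\varepsilon=\frac1{8pK}.
\]

\paragraph{The Input Graph Distribution}
A \emph{template} consists of disjoint sets $V_1,\dots,V_p$, a nonempty set $\cX\subseteq V_1\times\dots\times V_p$ of \emph{faces}, a set $R\subseteq Q$, and numbers $\pi_e\in(0,\frac12]$ for $e\in R$, with $\pi_e=\frac12$ whenever $e\in E(H)$. Let $\mu$ be the uniform distribution on $\cX$, with marginals $\mu_S$. For $e\in R$, each pair in $\cX_e$ has \emph{weight} $\pi_e$. We write $w(F)$ for the total weight of a set $F$ of such pairs.

When all $V_v\subseteq[n]$, the template defines a random graph on $[n]$. For $e\in R$, each pair in $\cX_e$ is an edge independently with probability $\pi_e$. For $e\in E(H)\setminus R$, every pair in $\cX_e$ is an edge. There are no other edges.

For $e\in R$, call a pair in $\cX_e$ \emph{right} if it is an edge exactly when $e\in E(H)$. This has probability $1-\pi_e$, which lies between $\frac12$ and $2^{-\pi_e}$. A face $x$ is an embedding if and only if $x_e$ is right for all $e\in R$.

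\paragraph{Hard Templates}
A template is \emph{$\ell$-hard} if the following conditions hold for all sets $F_1,\dots,F_k$ of weight at most $\ell$ each, where $x\sim\mu$.
\begin{itemize}
\item[(H0)] For every $e\in R$, each pair has $\mu_e$-measure at most $1/\ell$.
\item[(H1)] $\Pr[\exists i:\ x_e\in F_i\text{ for all }e\in R]\le\varepsilon$.
\item[(H2)] For every $v\in[p]$ and every map $\chi:V_v\to[k]$,
\[
\Pr[x_e\in F_{\chi(x_v)}\text{ for all }e\in R\text{ with }v\notin e]\le\varepsilon.
\]
\end{itemize}

\begin{lemma}\label{lem:hard}
On the random graph of an $\ell$-hard template, a $T$-round algorithm is correct with probability at most $p^2/k+k2^{4BkT-\ell}+2^{-\Omega(\ell)}$. In the congested clique the first term can be dropped.
\end{lemma}

\begin{proof}
Call a face \emph{scattered} if its vertices have distinct home machines. A face fails to be scattered with probability at most $\binom p2/k$. By Markov's inequality, at least half of the faces are scattered, except with probability $p^2/k$. In the congested clique all faces are scattered. Fix a partition with at least half of the faces scattered.

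For an output $o$ of $M_i$, let $F_i(o)$ consist of the pairs $x_e$ such that $e\in R$, $x$ is a face listed in $o$, and neither endpoint of $x_e$ is hosted by $M_i$. The states of these pairs are independent of the initial knowledge of $M_i$. Hence
\[
\phi_i(o,I)=2^{w(F_i(o))}\cdot\mathbf1[\text{all pairs in }F_i(o)\text{ are right}]
\]
is a score. Put $F_i=F_i(\Out_i)$. In a correct run all the indicators equal one. By Theorem~\ref{thm:general}, the probability that the run is correct and some $w(F_i)$ exceeds $\ell$ is at most $k2^{4BkT-\ell}$.

Let $Y$ be the fraction of faces that are scattered embeddings. Suppose that the run is correct and all $w(F_i)\le\ell$. Each face $x$ counted by $Y$ is listed by some $M_i$. If $M_i$ hosts no vertex of $x$, then $x$ lies in the event of (H1). Otherwise it hosts exactly one vertex $x_v$, and $x$ lies in the event of (H2) for $v$ and $\chi=\home$. So $Y\le(p+1)\varepsilon<1/(4K)$.

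On the other hand, $\E Y\ge1/(2K)$. Changing the state of a pair $z\in\cX_e$ changes $Y$ by at most $\mu_e(z)$, and $\sum_{e\in R}\sum_z\mu_e(z)^2\le|R|/\ell$ by (H0). The bounded differences inequality gives $\Pr[Y<1/(4K)]\le\exp(-\ell/(8K^2|R|))$.
\end{proof}

\paragraph{An Approximate Finner Inequality}
Following~\cite{GLL}, call $\mu$ a \emph{$\gamma$-product} if, for every $S\subseteq[p]$, all distinct $u,v\notin S$ and every $z\in\cX_S$, the distribution conditioned on $x_S=z$ satisfies
\begin{equation}\label{eq:product}
|\Cov(f(x_u),g(x_v))|\le\gamma\sqrt{\Var f(x_u)\,\Var g(x_v)}\qquad\text{for all }f,g.
\end{equation}
Equivalently, $\Var\E[g(x_v)\mid x_u]\le\gamma^2\Var g(x_v)$ under the same conditioning. Product distributions are $0$-products.

\begin{lemma}\label{lem:finner}
Let $\mu$ be a $\gamma$-product. Let $S_j\subseteq[p]$ and $w_j\ge0$ satisfy $\sum_{j:v\in S_j}w_j\le1$ for all $v$. Then every $A\subseteq\cX$ satisfies
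\[
\mu(A)\le\gamma+K\prod_j\mu_{S_j}(A_{S_j})^{w_j}.
\]
\end{lemma}

\begin{proof}
Assume $\alpha=\mu(A)>\gamma$, and let $\nu=\mu(\cdot\mid A)$. Define $f_S=\nu_S/\mu_S\le1/\alpha$ and $D(S)=\E_\nu\log f_S$. Then $D(\emptyset)=0$ and $D([p])=\log(1/\alpha)$. By Jensen's inequality, $D(S)\ge\log(1/\mu_S(A_S))\ge0$.

Take distinct $u,v\notin S$, and write $Su$ for $S\cup\{u\}$. Under $\mu$ conditioned on $x_S$, both $f_{Su}$ and $f_{Sv}$ have mean $f_S$ and second moment at most $f_S/\alpha$. By~\eqref{eq:product},
\[
\E_\mu[f_{Su}f_{Sv}\mid x_S]\le f_S^2+\gamma f_S/\alpha.
\]
Using Jensen's inequality again,
\begin{align*}
D(Su)+D(Sv)-D(S)-D(Suv)
&\le\log\E_\nu\frac{f_{Su}f_{Sv}}{f_Sf_{Suv}}\\
&\le\log\E_\mu\Big[\mathbf1[f_S>0]\frac{f_{Su}f_{Sv}}{f_S}\Big]
\le\log(1+\gamma/\alpha)\le1.
\end{align*}
Therefore $\Phi(S)=D(S)+\binom{|S|}2$ is supermodular, and $\Phi(\emptyset)=0$.

We finish as in the usual proof of Shearer's lemma. Let $d_v=\Phi([v])-\Phi([v-1])$. Supermodularity gives $d_v\ge\Phi(\{v\})\ge0$ and $\Phi(S)\le\sum_{v\in S}d_v$. Hence
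\[
\sum_jw_j\log\frac1{\mu_{S_j}(A_{S_j})}\le\sum_jw_j\Phi(S_j)\le\sum_vd_v=\Phi([p])=\log\frac K\alpha.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:balanced}
Let $\mu$ be a $\gamma$-product with $\gamma\le\varepsilon/(4k)$, and suppose that $\mu_e$ is uniform on $m_0$ pairs for each $e\in Q$. Take $R=Q$ and all $\pi_e=\frac12$. If $k$ exceeds a suitable constant, the template is $\ell$-hard for some $\ell=\Theta(m_0/k^{1/\sigma})$, even with the upper bounds in (H0)--(H2) halved.
\end{lemma}

\begin{proof}
Let $\delta=(\varepsilon/(4Kk))^{1/\sigma}$ and $\ell=\delta m_0/2$. Then $1/m_0\le1/(2\ell)$, which gives (H0). A set of weight at most $\ell$ has $\mu_e$-measure at most $\delta$ for each $e\in Q$.

Apply Lemma~\ref{lem:finner} for each $i$, with a maximum fractional matching of $([p],Q)$. It bounds the probability in (H1) by $k(\gamma+K\delta^\sigma)\le\varepsilon/2$.

For (H2), some $e\in Q$ avoids $v$, because $\sigma>1$. Apply Lemma~\ref{lem:finner} to $\{x:\chi(x_v)=i,\ x_e\in F_i\}$, with weight one on each of $\{v\}$ and $e$. Summing over $i$ bounds the probability by $k\gamma+K\delta$, which is at most $\varepsilon/2$ for large $k$.
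\end{proof}

\paragraph{Templates of Small Degree}
Let $|S|\le p-2$ and $z\in\cX_S$. The \emph{link} of $z$ is the weighted graph whose random edge is $x_ux_v$, where $x\sim\mu$ is conditioned on $x_S=z$, and $uv$ is a uniform pair outside $S$. Call $\cX$ an \emph{$\eta$-expander} if the random walk on every link has second largest eigenvalue at most $\eta$.

It is known that an $\eta$-expander is a $(p-1)\eta$-product~\cite{DD}. To see this, normalize $f$ and $g$ in~\eqref{eq:product} to have mean zero and variance one. The function equal to $f$ on $V_u$, to $\pm g$ on $V_v$ and to zero elsewhere has mean zero. Its Rayleigh quotient is $\pm\E[fg]/(p-|S|-1)$, and this is at most $\eta$.

\begin{proposition}[{Kaufman and Oppenheim~\cite[Theorem~1.4]{KO}; see also~\cite[Sections~4--5]{HS}}]\label{prop:ko}
Let $p\ge3$, let $q>(p-2)^2$ be a prime power, and let $s\ge p$. There is a $1/(\sqrt q-p+2)$-expander $\cX^{(s)}\subseteq V_1\times\dots\times V_p$ in which each vertex lies in at most $q^{p^3}$ faces. The group $\mathrm{SL}_p(\mathbb F_q[t]/(t^s))$ acts on each $V_v$, and its action on the faces is simply transitive.
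\end{proposition}

In particular, all marginals are uniform on their supports, and $|\cX^{(s)}|=|\mathrm{SL}_p(\mathbb F_q)|\,q^{(p^2-1)(s-1)}$.

\begin{lemma}\label{lem:sparse}
There is a constant $C$ such that, if $k\ge C$ and $\Delta\ge k^C$, there is an $\Omega(L_1)$-hard template whose random graph always lies in $\cG(n,m,\Delta)$.
\end{lemma}

\begin{proof}
Choose a power of two $q=O(k^2)$ for which the complexes $\cX^{(s)}$ are $\gamma$-products with $\gamma=\varepsilon/(4k)$. Put $c_0=1/(10p^4)$.

\emph{Step 1: equalizing the numbers of pairs.}
Take $p!$ copies of $\cX^{(s)}$, one for each reordering of its coordinates, and one copy of $[b]^p$, for an integer $b$ chosen below. Let $\cX$ be their coordinatewise product. Thus a face of $\cX$ is a choice of one face from each factor, and its $v$-th vertex is the tuple of their $v$-th vertices.

The factors stay independent when we condition on $x_S$. Each conditional expectation operator of $\cX$ is therefore a tensor product of operators with largest singular value one and all others at most $\gamma$. So $\cX$ is a $\gamma$-product. Its marginals are uniform, and by symmetry $|\cX_S|$ depends only on $|S|$. Let $n_0$ and $m_0$ be these sizes for $|S|=1$ and $|S|=2$. Each vertex of $V_v$ lies in $d=m_0/n_0$ pairs of $\cX_e$, for each $e\ni v$.

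\emph{Step 2: choosing the size.}
Let $m_s$ be the value of $m_0$ for $b=1$. It lies between $(|\cX^{(s)}|/q^{p^3})^{p!}$ and $|\cX^{(s)}|^{p!}$. So $m_s\to\infty$, and for a constant $C'$ we have
\[
m_p\le k^{C'},\qquad m_{s+1}\le k^{C'}m_s,\qquad d\le bk^{C'}.
\]
Take $C$ large enough that $c_0m\ge c_0\Delta\ge k^{2C'}$. Choose the largest $s$ with $m_s\le c_0m$, and let $b=\lfloor\sqrt{c_0m/m_s}\rfloor\le k^{C'}$. Then
\[
c_0m/4\le m_0=b^2m_s\le c_0m,\qquad d\le c_0\Delta.
\]
By Lemma~\ref{lem:balanced}, $\cX$ is $\Omega(L_1)$-hard with a factor two to spare.

\emph{Step 3: fitting into $n$ vertices.}
Reserve $p$ disjoint sets of $n'=\lfloor n/p\rfloor\ge n/(2p)$ labels in $[n]$. Give each vertex of $V_v$ an independent uniform label from the $v$-th set.

Call a vertex \emph{overloaded} if the vertices with its label lie in more than $\Delta$ pairs of $\bigcup_{|e|=2}\cX_e$ in total. Since $m\le n\Delta$, the expected total is at most $p(d+m_0/n')\le3p^2c_0\Delta$. So a vertex is overloaded with probability at most $3p^2c_0$.

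Say that a pair in $\cX_e$ \emph{collides} if another pair in $\cX_e$ receives the same two labels. Since $\Delta\le n$ and $m\le n^2$, this has probability at most $2d/n'+m_0/n'^2\le8p^2c_0$.

Discard each face that has an overloaded vertex or a colliding pair. A face is discarded with probability at most $3p^3c_0+4p^4c_0\le\frac12$. Fix a labeling that keeps at least half of the faces, and let $\cX'$ be the image of the kept faces, with $R=Q$ and all $\pi_e=\frac12$. Its pairs form a graph on $[n]$ with at most $\binom p2m_0\le m$ edges and maximum degree at most $\Delta$.

The labeling is injective on the kept faces and on their pairs. Hence sets $F_i$ for $\cX'$ pull back to sets of the same weight for $\cX$, and maps $\chi$ pull back by composition. Each probability in (H0)--(H2) for $\cX'$ is at most twice the corresponding probability for $\cX$. So $\cX'$ is $\Omega(L_1)$-hard.
\end{proof}

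\paragraph{Templates of Large Degree}
The last construction accounts for the term $L_2$.

\begin{lemma}\label{lem:skew}
If $\Delta\ge\sqrt m$ and $m$ exceeds a suitable constant, there is an $\Omega(L_2)$-hard template whose random graph lies in $\cG(n,m,\Delta)$ except with probability $2^{-\Omega(m)}$.
\end{lemma}

\begin{proof}
Let $a$ be the largest power of four not exceeding $\Delta/p^2$, and let $b$ be the largest power of four not exceeding $\min\{a,m/\Delta\}$. Since $1\le m/\Delta\le\Delta$, we have $a=\Theta(\Delta)$ and $m_0:=ab=\Theta(m)$, with $m_0\le m/p^2$.

Let $y\in\{0,\frac12,1\}^p$ be a minimum fractional vertex cover. Take $|V_v|=a^{1-y_v}b^{y_v}$ and $\cX=V_1\times\dots\times V_p$. Then
\[
|\cX|=a^\rho b^\tau=\Theta(m^\tau\Delta^{\rho-\tau})=\Theta(kL_2^\rho).
\]
Every edge $uv$ of $H$ has $|V_u||V_v|\le m_0$, with equality if it is \emph{tight}, meaning that $y_u+y_v=1$. Let $R$ consist of the tight edges. The vectors $y$ and $1-y$ are optimal for the duals of the matching and edge cover programs. By complementary slackness, maximum fractional matchings and minimum fractional edge covers are supported on tight edges.

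If $H$ is not a star, then $\tau>1$, so each vertex is avoided by some edge of $R$. If $H$ is a star, we are in the induced problem. Then $y$ is one at the center and zero at the leaves, and all edges are tight. In this case add to $R$ one pair $e_0$ of leaves, with $\pi_{e_0}=b/(2a)$. In both cases each vertex is avoided by a member of $R$, and $\pi_e|\cX_e|=m_0/2$ for all $e\in R$.

The template has at most $pa\le\Delta\le n$ vertices. Its graph has at most $\binom p2m_0\le m$ edges, unless more than $m_0$ pairs of $\cX_{e_0}$ are chosen. By a Chernoff bound, that has probability at most $e^{-m_0/6}$.

Let $\ell=c_1L_2$ for a small constant $c_1$, and note that $L_2\le m$. Condition (H0) holds because each pair has measure at most $1/m_0$. Each $F_i$ contains at most $2\ell$ pairs of $\cX_e$ for each tight edge $e$. By~\eqref{eq:agm}, the probability in (H1) is at most $k(2\ell)^\rho/|\cX|\le\varepsilon$. For (H2), take $e\in R$ that avoids $v$. Since $x_e$ is independent of $x_v$, the probability is at most $2\ell/m_0\le\varepsilon$.
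\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The claimed bound is vacuous when $cL\le1$. Since $L\le m$, we may assume that $m$ exceeds any fixed constant. We first find an $\Omega(L)$-hard template.

Suppose that $\Delta\ge\sqrt m$. If $L=L_2$, use Lemma~\ref{lem:skew}. If $L=L_1$, apply Lemma~\ref{lem:balanced} to the full product of $p$ sets of size $\lfloor\sqrt m/p\rfloor$, whose graphs all lie in $\cG(n,m,\Delta)$.

Suppose instead that $k^C\le\Delta<\sqrt m$. Then $m/\Delta\ge k$, so $L_2\le m/k^{(1+\rho-\tau)/\rho}$. Since $(\tau-1)(\rho-\tau)\ge0$, this exponent is at least $1/\tau\ge1/\sigma$. Hence $L=L_1$, and we use Lemma~\ref{lem:sparse}.

Now apply Lemma~\ref{lem:hard} with $\ell=\Omega(L)$ and $T\le\ell/(8Bk)$. By averaging, some graph in the class has success probability at most $p^2/k+k2^{-\ell/2}+2^{-\Omega(\ell)}+2^{-\Omega(m)}$. This gives the stated bound for small $c$. When $L\ge k\ge C$ and $C$ is large, that bound is below $2/3$.
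\end{proof}

\subsection{A Lower Bound for Triangles in Graphs of Bounded Degree}

For triangles, a direct argument replaces Lemma~\ref{lem:finner} and gives an explicit dependence on the degree.

\begin{theorem}\label{thm:tri}
For all $k,\Delta\ge14$ there are infinitely many $n$ for which enumerating the triangles of $n$-vertex graphs of maximum degree at most $\Delta$, with success probability $2/3$, requires
\[
\Omega\left(\frac{n\Delta}{Bk^2}\cdot\min\{\Delta^{1/4},k^{1/3}\}\right)
\]
rounds. The hard graphs have $O(n\Delta^{3/2})$ triangles. The hidden constants are absolute.
\end{theorem}

\begin{lemma}\label{lem:tri}
Let $p=3$, let $\mu$ be a $\gamma$-product, and let $F$ have $\mu_e$-measure at most $\delta>0$ for each of the three pairs $e$. Then:
\begin{itemize}
\item[(A)] $\Pr[x_{12},x_{13},x_{23}\in F]\le36\,\delta(\sqrt\delta+\gamma)$.
\item[(B)] If $W\subseteq V_1$ has measure $\omega$, then $\Pr[x_1\in W,\ x_{23}\in F]\le\omega\delta+\gamma\sqrt{2\omega\delta}$. The same holds for the other coordinates.
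\end{itemize}
\end{lemma}

\begin{proof}
(A) Put $\theta=\sqrt\delta+\gamma$. For $z\in V_v$ let $d(z)=\sum_{e\ni v}\Pr[x_e\in F\mid x_v=z]$, so that $\E\,d(x_v)\le2\delta$. Call $z$ \emph{big} if $d(z)>\theta$. In each part, the big vertices have measure at most $\beta=2\delta/\theta\le2\theta$.

Given $x_v=z$, both pairs at $z$ lie in $F$ with probability at most $d(z)^2+\gamma d(z)$, by~\eqref{eq:product}. If $z$ is not big, this is at most $2\theta d(z)$. So the faces with a vertex that is not big contribute at most $3\cdot2\theta\cdot2\delta=12\delta\theta$.

It remains to bound the probability that all three vertices are big. Let $J$ indicate that $x_1$ is big, and let $a_u=\Pr[x_u\text{ is big}\mid x_1]$ for $u=2,3$. Each $a_u$ has mean at most $\beta$ and variance at most $\gamma^2\beta$. Hence $\|Ja_u\|_2\le(\beta+\gamma)\sqrt\beta\le3\theta\sqrt\beta$. By~\eqref{eq:product} given $x_1$, and then Cauchy--Schwarz, the probability is at most
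\[
\E\big[J(a_2a_3+\gamma\sqrt{a_2a_3})\big]\le9\theta^2\beta+3\gamma\theta\beta\le24\delta\theta.
\]

(B) Let $f=\mathbf1[x_1\in W]$ and $g=\E[f\mid x_2,x_3]$. By the law of total variance,
\[
\Var g=\Var\E[f\mid x_2]+\E\Var(g\mid x_2)\le\gamma^2\Var f+\gamma^2\,\E\Var(f\mid x_2)\le2\gamma^2\omega.
\]
The probability in question is $\E[g\cdot\mathbf1[x_{23}\in F]]$, and $\E g=\omega$. Cauchy--Schwarz gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
We use two published facts. First, for every prime power $q$ there are arbitrarily large finite connected $3$-partite $2$-dimensional complexes in which every vertex link is the incidence graph of the projective plane over $\mathbb F_q$. These are the type-preserving quotients of the building of $\mathrm{PGL}_3(\mathbb F_q((t)))$ by small enough cocompact lattices~\cite{LSV}. Second, if all vertex links of a connected $2$-dimensional complex have second eigenvalue at most $\eta<1$, then its underlying graph has second eigenvalue at most $\eta/(1-\eta)$~\cite{Opp}.

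Let $q$ be the largest power of two with $2(q^2+q+1)\le\Delta$, and take such a complex on $n$ vertices. Its vertex links have second eigenvalue $\sqrt q/(q+1)<\frac12$. So it is a $(2/\sqrt q)$-expander, and hence a $\gamma$-product for $\gamma=\min\{1,4/\sqrt q\}=\Theta(\Delta^{-1/4})$. Every vertex has degree $2(q^2+q+1)$, and every edge lies in $q+1$ faces. Each $\mu_e$ is therefore uniform on $m_0=(n/3)(q^2+q+1)=\Theta(n\Delta)$ pairs. For a small enough lattice, balls of radius two agree with those of the building. Then every triangle is a face, so there are $O(nq^3)=O(n\Delta^{3/2})$ triangles.

Use this complex as a template with $R=Q$. For a small absolute constant $c_2$, let
\[
\delta=\frac{c_2}k\min\{1/\gamma,k^{1/3}\},\qquad\ell=\delta m_0/2.
\]
Condition (H0) is immediate. By Lemma~\ref{lem:tri}(A), the probability in (H1) is at most $36k\delta(\sqrt\delta+\gamma)\le36(c_2^{3/2}+c_2)$. For (H2), sum Lemma~\ref{lem:tri}(B) over the sets $\chi^{-1}(i)$, whose measures add up to one. The sum is at most $\delta+\gamma\sqrt{2k\delta}\le c_2+\sqrt{2c_2}$. So the template is $\ell$-hard.

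By Lemma~\ref{lem:hard}, an algorithm with at most $\ell/(8Bk)$ rounds succeeds with probability at most $9/14+o(1)<2/3$ as $n\to\infty$.
\end{proof}

\section{Upper Bounds}

\subsection{An Almost Optimal Algorithm for Subgraph Enumeration}

We divide the embeddings among $O(k)$ tasks, each of which needs to know $\tilde O(L)$ pairs. We may assume that $m$ and $\Delta$ are known, since each machine can announce the sum and the maximum of its degrees. Put
\[
h=m/\Delta,\qquad\lambda=m/L,\qquad r=\sqrt\lambda.
\]
By~\eqref{eq:L}, we have $1\le\lambda\le k$ and
\begin{equation}\label{eq:lambda}
\lambda^\sigma\le k,\qquad\lambda^\rho h^{\tau-\rho}\le k.
\end{equation}
A vertex is \emph{heavy} if its degree exceeds $m/r$, and \emph{light} otherwise. There are at most $2r$ heavy vertices, and there are none if $h\ge r$.

\paragraph{Shares}
A \emph{configuration} is a set $S\subseteq[p]$ with an injective map $\psi$ from $S$ to the heavy vertices. For each configuration we define \emph{shares} $c_1,\dots,c_p\in[1,\lambda]$.

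\emph{Case I: the problem is plain and $h\ge r$.} Only $S=\emptyset$ occurs. Let $h_*=\min\{h,\lambda\}$, let $y$ be a minimum fractional vertex cover, and put
\[
c_v=h_*^{\,y_v}(\lambda/h_*)^{1-y_v}.
\]
Since $h_*\ge\lambda/h_*$, we have $c_v\ge\lambda/h_*\ge\lambda/h$ for all $v$, and $c_uc_v\ge\lambda$ for all $uv\in Q$.

\emph{Case II: the problem is induced or $h<r$.} For $u\in S$, put $c_u=m/\deg(\psi(u))$, so that $h\le c_u<r$. Call $v\notin S$ \emph{enclosed} if all its neighbors in $H$ lie in $S$. Its \emph{anchor} is a neighbor $u$ with the largest share, and we put $c_v=\lambda/c_u$. For every other $v\notin S$, put $c_v=r$. Thus $c_v\ge r$ for all $v\notin S$.

\paragraph{Tasks}
Let $s_v$ be $c_v$ rounded up to a power of two. Let $g_1,\dots,g_p$ be hash functions from vertices to strings of $\lceil\log k\rceil$ bits. The \emph{$v$-bucket} of a vertex is the first $\log s_v$ bits of its image under $g_v$.

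A \emph{task} is a configuration together with one bucket $j_v$ for each $v\notin S$. It is responsible for the embeddings $x$ such that $x_S=\psi$ and, for all $v\notin S$, the vertex $x_v$ is light and has $v$-bucket $j_v$. Each embedding belongs to exactly one task. The \emph{data} of a task are:
\begin{itemize}
\item[(a)] for each $uv\in Q$ with $u,v\notin S$, all edges between a light vertex with $u$-bucket $j_u$ and a light vertex with $v$-bucket $j_v$;
\item[(b)] for each enclosed $v$ with anchor $u$, all edges from $\psi(u)$ to vertices with $v$-bucket $j_v$;
\item[(c)] the state of every pair formed by a vertex of $\psi(S)$ and a vertex that lies in $\psi(S)$ or on an edge from (a) or (b).
\end{itemize}

\paragraph{The Algorithm}
A further hash function assigns each pair of vertices a \emph{proxy} among the first $2^{\lfloor\log k\rfloor}$ machines. The $p+1$ hash functions are drawn independently, each from a $\Theta(\log n)$-wise independent family with seeds of $O(\log^2n)$ bits.
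\begin{enumerate}
\item Machine $M_1$ broadcasts the seeds. Each machine broadcasts the names and degrees of its vertices that are heavy or have degree at least $k$. All machines compute the list of tasks and divide it evenly by a fixed rule.
\item The \emph{key} of a vertex is its degree if that is at least $k$, and zero otherwise. An edge is \emph{owned} by its endpoint of smaller key, with ties broken by name. The owner's home machine sends the edge to its proxy.
\item Each proxy sends each of its edges to the machines that need it for (a) or (b).
\item Each machine asks the proxies about the pairs in (c), and outputs the embeddings of its tasks.
\end{enumerate}

\begin{lemma}\label{lem:tasks}
There are $O(k)$ tasks, and the data of a task determine its embeddings.
\end{lemma}

\begin{proof}
We claim that $\prod_vc_v\le k$ in every configuration. In Case~I the product is $\lambda^\rho h_*^{\tau-\rho}$, which is one of the two quantities in~\eqref{eq:lambda}. In Case~II with $h\ge r$, the problem is induced and $S=\emptyset$, so the product is $r^p=\lambda^\sigma\le k$.

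In Case~II with $h<r$, all shares are at least $h$. Moreover $c_uc_v\le\lambda$ on every edge of $H$. Indeed, both shares are at most $r$ unless one endpoint is enclosed, and in that case the bound follows from the choice of the anchor. For a minimum fractional edge cover $w$ we get
\[
\prod_v\frac{c_v}h\le\prod_{uv\in E(H)}\left(\frac{c_uc_v}{h^2}\right)^{w_{uv}}\le\left(\frac\lambda{h^2}\right)^\rho.
\]
Thus $\prod_vc_v\le\lambda^\rho h^{p-2\rho}=\lambda^\rho h^{\tau-\rho}\le k$, as claimed.

Since the degrees sum to at most $2m$, the number of tasks with a given $S$ is
\[
\sum_\psi\prod_{v\notin S}s_v\le2^pk\sum_\psi\prod_{u\in S}\frac{\deg(\psi(u))}m\le4^pk.
\]
There are $2^p$ choices of $S$, which proves the first statement.

For the second, let $x$ be an embedding of the task. Since $H$ has no isolated vertex, each $x_v$ with $v\notin S$ lies on an edge from (a) or (b). Consider any tuple that extends $\psi$ by such vertices, all light and in the prescribed buckets. Part (a) gives the state of each of its constrained pairs outside $S$, and part (c) gives the state of the others. So the data decide whether the tuple is an embedding.
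\end{proof}

\begin{lemma}\label{lem:data}
W.h.p., the data of every task consist of $\tilde O(L+1)$ pairs.
\end{lemma}

\begin{proof}
Fix a task and a pair $uv$ in (a). Light vertices have degree at most $d=\min\{\Delta,m/r\}$. First expose $g_u$. By~\eqref{eq:tail}, the light vertices with $u$-bucket $j_u$ have total degree $\tilde O(m/s_u+d)$, and each light vertex has $\tilde O(d/s_u+1)$ neighbors among them. Now expose $g_v$. By~\eqref{eq:tail} again, the number of edges for $uv$ is
\[
\tilde O\left(\frac m{s_us_v}+\frac d{s_v}+\frac d{s_u}+1\right).
\]
In both cases $s_us_v\ge\lambda$. In Case~I, $d\le m/h$ and $s_u,s_v\ge\lambda/h$. In Case~II, $d\le m/r$ and $s_u,s_v\ge r$. Each fraction is therefore at most $m/\lambda=L$.

In (b), the expected number of edges is at most $\deg(\psi(u))/c_v=m/\lambda=L$, and~\eqref{eq:tail} applies. Part (c) has $O(1)$ pairs for each edge in (a) or (b), and $O(1)$ more. A union bound over tasks and vertices finishes the proof.
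\end{proof}

\begin{theorem}\label{thm:ub}
Let $H$ have $p\ge3$ vertices, none isolated, and in the plain problem let $H$ not be a star. For all $2\le k\le n$ and every graph in $\cG(n,m,\Delta)$, the algorithm enumerates all embeddings in $\tilde O(L/k)$ rounds w.h.p.
\end{theorem}

\begin{proof}
Correctness follows from Lemma~\ref{lem:tasks}. In Step~1, at most $2m/k+2r$ vertices are announced, and $r\le k$. By the random partition and~\eqref{eq:tail}, each machine hosts $\tilde O(m/k^2+1)$ of them, and so needs that many rounds.

A vertex of degree $d\ge k$ owns only edges to vertices of degree at least $d$. So it owns at most $\min\{d,2m/d\}\le\sqrt{2m}$ edges. Every other vertex owns fewer than $k$ edges. Ownership does not depend on the partition. By~\eqref{eq:tail}, each machine therefore sends $\tilde O(m/k+k+\sqrt m)=\tilde O(m/k+k)$ edges in Step~2.

In each of Steps~2--4, a machine exchanges $O(\log n)$ bits with the proxy of each pair in a certain set. This set is determined by the graph, the partition and $g_1,\dots,g_p$, so it is independent of the proxy function. If each set has at most $N$ pairs, then by~\eqref{eq:tail} each link handles $\tilde O(N/k+1)$ pairs. In Steps~3 and~4 we have $N=\tilde O(L+1)$, by Lemmas~\ref{lem:tasks} and~\ref{lem:data}. Since $L\ge m/k$, every step takes $\tilde O(L/k+1)$ rounds.
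\end{proof}

\subsection{The Congested Clique}

\begin{corollary}
For $H$ as in Theorem~\ref{thm:ub} and $m\le n^2$, enumeration on graphs with at most $m$ edges in the congested clique has round complexity $\tilde\Theta(1+m/n^{1+1/\sigma})$.
\end{corollary}

\begin{proof}
Take $k=n$ and $\Delta=\min\{n,m\}\ge\sqrt m$. Then
\[
L_2/n\le(m/n^{1+1/\tau})^{\tau/\rho}\le1+L_1/n.
\]
The algorithm uses the random partition only for the bounds on Steps~1 and~2, and these hold when each machine has one vertex. The proof of Theorem~\ref{thm:lb} applies through the last statement of Lemma~\ref{lem:hard}.
\end{proof}

\section{Conclusions}

We strengthened the General Lower Bound Theorem so that its premise needs to hold only with exponentially small probability. With it we determined, up to polylogarithmic factors, the complexity of plain and induced enumeration of fixed patterns without isolated vertices, when $k\ge C$ and $\Delta\ge\min\{\sqrt m,k^C\}$.

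Smaller degrees remain open, and some condition on $\Delta$ is needed. For triangles, after Step~2 of our algorithm, each machine can ask the proxies about all pairs of neighbors of each of its vertices. This takes $\tilde O(m\Delta/k^2+\Delta^2/k)$ rounds, which beats $m/k^{5/3}$ on large graphs when $\Delta$ is well below $k^{1/3}$. Theorem~\ref{thm:tri} shows that degree $k^{4/3}$ already gives the full bound. We do not know the threshold between these two values.

\end{document}
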